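\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Dynamic control of observability in a queue with strategic balking and reneging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} An administrator who reveals a queue also informs the customers who are already waiting, and some of them leave. We study an M/M/1 queue with homogeneous strategic customers, whose administrator commits to an arbitrary history-dependent rule for switching between observable and unobservable modes. When customers can renege only while the system is observable, we determine all Pareto-efficient pairs of throughput and customer surplus in symmetric steady-state equilibrium, at every load. If the entrance fee is fully refundable, throughput is maximized by hiding the queue and revealing it for an instant whenever it reaches a threshold, which may be randomized or infinite. Under full refund we also allow reneging at any time, and prove three more results. First, the efficient outcomes remain equilibrium outcomes. Second, they deliver at least two thirds of the throughput gain of any queueing mechanism with voluntary participation over the observable queue, with no less customer surplus, and this constant is sharp for them. Third, at critical load and large service value they are asymptotically optimal among all symmetric equilibria, including those in which uninformed customers renege. The least idle probability is then $4-2\sqrt3+o(1)$ times that of the observable queue.

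\section{Introduction}

The observable queue of Naor \cite{Na} and the unobservable queue of Edelson and Hildebrand \cite{EH} are the two standard ways of informing strategic customers, and neither is always the better one. Dimitrakopoulos, Economou and Leonardos \cite{DEL} let a queue alternate between the two modes at exponentially distributed times. They characterized the equilibrium and found numerically that alternation often outperforms both extremes. They left open what an administrator can achieve by controlling the alternation dynamically. This is the subject of the present paper.

\subsection{Motivation, objectives and contribution}

Consider a service that can post the list of pending requests on a public board. If only arriving customers read the board, the administrator can cap the queue by switching the board on when the queue is long. But waiting customers read it too. All those who learn that service is not worth the remaining wait leave at once, so a disclosure cuts the queue back instead of capping it. Moreover, a waiting customer learns something from the fact that the board has stayed off.

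Our objective is to find the best use of such a board. We consider symmetric steady-state equilibria of two games. In the \emph{restricted game}, customers can renege only while the system is observable, as in the strategies of \cite{DEL}. In the \emph{full game}, they can also renege \emph{blindly}, before learning their position. Our results are the following.
\begin{itemize}
\item In the restricted game, for every load and every finite refund not exceeding the entrance fee, the efficient frontier of throughput and customer surplus is an explicit polygon, attained by threshold policies (Theorem~\ref{thm:frontier}). No alternation at exponential times lies on it.
\item Under full refund, every point of this frontier is also an equilibrium outcome of the full game (Theorem~\ref{thm:full}).
\item Under full refund, the frontier secures two thirds of the throughput gain over the observable queue of any mechanism with nonnegative customer surplus, with no less surplus. The mechanism may control admissions, remove customers and send private messages. The constant is sharp for this frontier (Theorem~\ref{thm:twothirds}).
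\item Under full refund, at load one and for large service value, the frontier is asymptotically exact over \emph{all} symmetric equilibria of the full game (Theorem~\ref{thm:heavy}). In this regime a public board is strictly weaker than private recommendations, but obtains about $93\%$ of their gain.
\end{itemize}
For a fixed service value, we do not determine the exact optimum over equilibria with blind reneging.

\subsection{Literature review}

Hu, Li and Wang \cite{HLW} inform a fixed fraction of the arrivals, and Burnetas, Economou and Vasiliadis \cite{BEV} announce positions at exogenous times. Both models are limiting cases of \cite{DEL}. In all three, disclosure is independent of the state.

State-dependent disclosure is well understood when customers cannot renege. Kim and Kim \cite{KK} showed that throughput is maximized by revealing the queue only when it is long. Lingenbrink and Iyer \cite{LI} proved that a threshold signal is optimal among all signals to arriving customers, and we borrow their idea of optimizing over stationary probabilities. Anunrojwong, Iyer and Manshadi \cite{AIM} obtained threshold results for welfare, at loads up to one. The part of our frontier on which nobody reneges is essentially theirs and that of \cite{KK,LI}. The new part is the one on which disclosure causes reneging. Under full refund, it contains every efficient outcome with more throughput than the observable queue.

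Che and Tercieux \cite{CT} allow reneging at any time and let the designer control entry, exit, service order and each customer's information. Their optimal mechanism caps the queue, serves in order of arrival and gives no information beyond individual recommendations. They show that a waiting customer's beliefs then improve over time. Proposition~\ref{prop:lr} is a counterpart of that property for a queue that is repeatedly cut back in public. Public announcements are studied by Hirsch and Tang \cite{HT} in a different setting, a line that forms before goods are handed out at a fixed time.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:frontier} derives the frontier. Section~\ref{sec:mono} rules out blind deviations. Section~\ref{sec:effects} contains the two comparison theorems, and Section~\ref{sec:end} concludes. Two elementary inequalities are proved in Appendix~\ref{app}.

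\section{Model and strategies}\label{sec:model}

The primitives are those of \cite{DEL}. Customers arrive at rate $\lambda>0$ to a first-come-first-served M/M/1 queue. We choose units so that the service rate and the waiting cost rate both equal $1$. Service is worth $R$. There is an entrance fee $f_e\ge0$, a service fee $f_s\ge0$ and a refund $r$ upon reneging. We set
\[
v=R-f_e-f_s,\qquad \kappa=f_e-r,\qquad \nu=v+\kappa,\qquad n_e=\lfloor v\rfloor,\qquad s=\lfloor\nu\rfloor,
\]
and assume $v>1$ and $0\le\kappa<\infty$. Apart from waiting costs, a served customer gains $v$ and a reneging customer loses $\kappa$. \emph{Full refund} means $\kappa=0$. The threshold $s$ is called $n_s$ in \cite{DEL}.

A \emph{policy} is a non-anticipating, possibly randomized rule that uses the history of the system to decide when it is observable. It makes finitely many switches in bounded time. While the system is observable, all customers know their positions. The start of an observable period is a \emph{disclosure}, and an observable period of length zero is a \emph{flash}. An arriving customer faces the mode in force just before her arrival. She knows the policy but not the history. We consider policies and strategies under which the system has a stationary regime, and all beliefs and performance measures refer to that regime.

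Suppose that nobody ahead of a customer in position $j$ reneges blindly. If $j\le s$, staying is worth $\nu-j\ge0$ more than leaving, and it remains optimal later. If $j>s$, staying is worth at most as much as leaving. Indeed, she can reach position $s$ only through a service completion while she is in position $s+1$, and each unit of time there costs $1$ and yields an expected gain of $\nu-s<1$. Hence, under any policy, informed customers behave as in \cite{DEL}, whose tie-breaking we keep. They join up to position $n_e$ and stay up to position $s$.

A customer who arrives in the unobservable mode sees only her own waiting time until she is served or informed. Her strategy is therefore a \emph{patience} $t\in[0,\infty]$: she leaves if neither event has occurred by age $t$. Patience $0$ means balking. Customers draw their patiences privately and independently from a distribution $G$. This is an \emph{equilibrium} if $G$-almost every patience is a best response. The \emph{full game} allows all patiences. The \emph{restricted game} allows only $0$ and $\infty$, and we write $q=G(\{\infty\})$ for the joining probability.

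Let $N$ be the stationary number of customers, $p_n=\Pr[N=n]$, and $a$ the reneging rate. Level crossing gives $p_n\le\lambda p_{n-1}$, so $p_0>0$, and we put $Z=1/p_0$. By Little's law, the throughput and the customer surplus per unit time are
\begin{equation}\label{eq:outcome}
\mu_e=1-\frac1Z,\qquad S=v\mu_e-\kappa a-E[N]=\sum_{n\ge1}(v-n)p_n-\kappa a .
\end{equation}
We call $(\mu_e,S)$ the \emph{outcome}. An equilibrium outcome is \emph{efficient} if no equilibrium under any policy Pareto dominates it. Under full refund, revenue is $(f_e+f_s)\mu_e$ and social welfare is revenue plus $S$, so each is maximized at an efficient outcome.

A customer can always balk, or join and stay until served. Every equilibrium of either game therefore satisfies $S\ge0$ and $S\ge\lambda(v-1-E[N])$. In particular, $E[N]$ is finite. Since $E[N]\le v\mu_e-S$, the second inequality yields
\begin{equation}\label{eq:leave}
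\lambda(Z-v)+(1-\lambda)SZ\ge0 .
\end{equation}

\section{Customer surplus and the efficient frontier}\label{sec:frontier}

In this section nobody reneges blindly. Let $p(n,0)$ and $p(n,1)$ be the probabilities of $n$ customers in the unobservable and the observable mode. Note that $p(n,1)=0$ for $n>s$. For $n>s$, let $J_n$ be the rate of disclosures that find at least $n$ customers, and put $J_n=0$ for $n\le s$. Then $a=\sum_nJ_n$, and level crossing gives
\begin{equation}\label{eq:cross}
p_n+J_n=\lambda q\,p(n-1,0)+\lambda\,p(n-1,1)\mathbf 1\{n\le n_e\},\qquad n\ge1 .
\end{equation}
Because a disclosure reaches everyone, $J_{s+1}\ge J_{s+2}\ge\cdots$. This is the constraint that separates a public board from admission control.

Write $[k]=1+\lambda+\dots+\lambda^{k-1}$. Let $Y_k$ have the distribution $\Pr[Y_k=i]=\lambda^i/[k]$, $0\le i<k$, and let $T_k=E[Y_k]$. When $\lambda<1$, we also allow $k=\infty$.

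\begin{prop}\label{prop:mix}
Put $x_i=p(s+i,0)/p_0$ for $i\ge0$. Under any policy and any $q$, there are $\alpha_k\ge0$ such that $x_i=\sum_k\alpha_k\Pr[Y_k\ge i]$ and $\sum_k\alpha_k=x_0\le\lambda^s$.
\end{prop}
\begin{proof}
If $q=0$, take $\alpha_1=x_0$. Otherwise let $y_i=x_i-x_{i+1}$. By \eqref{eq:cross},
\begin{equation}\label{eq:y}
y_i=\lambda q\,y_{i-1}-(J_{s+i}-J_{s+i+1})/p_0\le\lambda q\,y_{i-1},\qquad i\ge1 .
\end{equation}
If one $y_i$ were negative, all later ones would be too, contradicting $x_i\to0$. So $y_i/\lambda^i$ is nonnegative and nonincreasing. Take $\alpha_k=[k](y_{k-1}/\lambda^{k-1}-y_k/\lambda^k)$ for finite $k$. If $\lambda\ge1$, then $y_i/\lambda^i\to0$. If $\lambda<1$, take also $\alpha_\infty=[\infty]\lim_i y_i/\lambda^i$. Telescoping gives $y_i=\sum_k\alpha_k\Pr[Y_k=i]$, and summing gives the claim.
\end{proof}

Define
\[
g(i)=\sum_{l=1}^i(s+l-v)+\kappa\bigl(\lambda(i+1)-i\bigr),\qquad A_k=E[g(Y_k)] .
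\]
By \eqref{eq:cross}, $a/p_0=\lambda q\sum_{i\ge0}x_i-\sum_{i\ge1}x_i$. Substituting in \eqref{eq:outcome}, we obtain
\begin{equation}\label{eq:ZS}
Z=\sum_{n=0}^s\frac{p_n}{p_0}+\sum_k\alpha_kT_k,\qquad
SZ=\sum_{n=1}^s(v-n)\frac{p_n}{p_0}-\sum_k\alpha_kA_k+\kappa\lambda(1-q)\sum_{i\ge0}x_i .
\end{equation}

We work in the coordinates $(Z,SZ)$. Put $Z_c=[c+1]$ and $\Gamma_c=\sum_{n=1}^c\lambda^n(v-n)$. Three families of policies will be needed.
\begin{itemize}
\item \emph{Hide at $c$}, for $1\le c\le n_e$. The system is observable exactly when $N<c$. With $q=0$, this gives the point $(Z_c,\Gamma_c)$.
\item \emph{Reveal at $c$}, for $n_e\le c\le s$. The system is observable exactly when $N\ge c$. With $q=1$, this also gives $(Z_c,\Gamma_c)$.
\item \emph{Flash at $s+k$}, for $k\ge1$. The system is unobservable, except for a flash whenever an arrival brings $N$ to $s+k$. With $q=1$, equation \eqref{eq:y} gives $x_i=\lambda^s\Pr[Y_k\ge i]$, and hence the point $(Z_s+\lambda^sT_k,\ \Gamma_s-\lambda^sA_k)$.
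\end{itemize}
To \emph{mix} two policies, choose between them by an independent coin each time the system empties. Every cycle contains one idle period, of mean $1/\lambda$. So for a common $q$, mixing traces the segment between the two points.

Let $k^\circ$ be the smallest minimizer of $A_k/T_k$ over $k\ge2$. Let $\Gamma$ be the piecewise linear function through the points $(Z_c,\Gamma_c)$, $0\le c\le s$, followed by the flash points with $k\ge k^\circ$. Its domain is $[1,\infty)$ if $\lambda\ge1$, and $[1,1/(1-\lambda)]$ if $\lambda<1$.

\begin{prop}\label{prop:curve}
The index $k^\circ$ is finite, and it equals $2$ when $\kappa=0$. The function $\Gamma$ is concave, and strictly decreasing to the right of $Z_{n_e}$. If $0\le u_n\le\lambda^n$, $\alpha_k\ge0$ and $\sum_k\alpha_k\le\lambda^s$, then
\begin{equation}\label{eq:knap}
\sum_{n=1}^s(v-n)u_n-\sum_k\alpha_kA_k\le\Gamma\Bigl(1+\sum_{n=1}^su_n+\sum_k\alpha_kT_k\Bigr),
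\end{equation}
whenever the sums are finite.
\end{prop}
\begin{proof}
The law of $Y_{k+1}$ is a mixture of the law of $Y_k$ and a unit mass at $k$. Since $g$ is quadratic with leading coefficient $1/2$,
\[
\frac{A_{k+1}-A_k}{T_{k+1}-T_k}=\frac{E[g(k)-g(Y_k)]}{E[k-Y_k]}
=\text{const}+\frac k2+\frac{\sum_{i<k}i(k-i)\lambda^i}{2\sum_{i<k}(k-i)\lambda^i}.
\]
The weights $(k-i)^+\lambda^i$ increase with $k$ in likelihood ratio order. So these slopes increase strictly to infinity, and the points $(T_k,A_k)$ form a strictly convex chain starting at $(0,\kappa\lambda)$. It follows that $A_k/T_k$ is eventually increasing, and that $k^\circ=2$ if $\kappa=0$. The lower convex hull of the chain and the origin runs from the origin to $(T_{k^\circ},A_{k^\circ})$ and then follows the chain.

Next, $\lambda(T_k+1)-T_k=k\lambda^k/[k]\ge0$, so $A_k/T_k\ge s+1-v$. The slopes of $\Gamma$ are thus $v-1,\dots,v-s$, followed by the negatives of the slopes of the hull, in nonincreasing order. They are negative after $Z_{n_e}$.

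For a given $\sum u_n$, the first sum in \eqref{eq:knap} is largest when the lowest levels are filled first. The point $\lambda^{-s}\sum_k\alpha_k(T_k,A_k)$ lies on or above the hull. Hence the left side of \eqref{eq:knap} is bounded by a sum of two concave polygons, whose segments are those of $\Gamma$. For a given total horizontal length, this sum is largest when the segments are used in order of decreasing slope, and that gives $\Gamma$.
\end{proof}

The last term of \eqref{eq:ZS} suggests that $q<1$ could be useful, since balking saves the loss $\kappa$. The customers' incentive to join rules this out.

\begin{prop}\label{prop:upper}
Under any policy, every equilibrium of the restricted game satisfies $SZ\le\Gamma(Z)$.
\end{prop}
\begin{proof}
If $Z\le Z_{n_e}$, use $SZ\le\sum_{n\ge1}(v-n)p_n/p_0$ and $p_n/p_0\le\lambda^n$, and fill the lowest levels first.

If $Z>Z_{n_e}$, then $q>0$, so joining in the unobservable mode has nonnegative expected benefit. By Section~\ref{sec:model}, joining in position $n$ is worth $v-n$ if $n\le s$, and at most $-\kappa$ otherwise. Therefore
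\[
\kappa\sum_{i\ge0}x_i\le\sum_{n=1}^s(v-n)\frac{p(n-1,0)}{p_0}.
\]
Put $u_n=\bigl(p_n+\lambda(1-q)p(n-1,0)\bigr)/p_0$ for $1\le n\le s$. By \eqref{eq:cross}, $p_n/p_0\le u_n\le\lambda^n$. By \eqref{eq:ZS}, $SZ$ is at most the left side of \eqref{eq:knap}. The argument of $\Gamma$ in \eqref{eq:knap} is at least $Z$, and $\Gamma$ decreases beyond $Z_{n_e}$.
\end{proof}

It remains to locate the ends of the frontier. Let $Z_+$ be the largest $Z$ with $\Gamma(Z)\ge0$. With $f=v-n_e$, put
\[
\widehat Z=Z_{n_e-1}+\lambda^{n_e}\frac{f}{f+\lambda(1-f)} .
\]
Let $Z_-=\widehat Z$ if $\Gamma_{n_e-1}/Z_{n_e-1}>\Gamma_{n_e}/Z_{n_e}$, and $Z_-=Z_{n_e}$ otherwise. The first case requires $n_e\ge2$.

\begin{thm}\label{thm:frontier}
The efficient outcomes of the restricted game, over all policies, are exactly
\[
(\mu_e,S)=\Bigl(1-\frac1Z,\ \frac{\Gamma(Z)}Z\Bigr),\qquad Z_-\le Z\le Z_+ .
\]
For $Z<Z_{n_e}$, the outcome is attained with $q=0$ by mixing the policies that hide at $n_e-1$ and at $n_e$. For $Z\ge Z_{n_e}$, it is attained with $q=1$ by a reveal or flash policy, or by mixing the policies of two neighboring vertices of $\Gamma$. In particular, the maximal equilibrium throughput is $1-1/Z_+$.
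\end{thm}
\begin{proof}
Put $h(Z)=\lambda(Z-v)+(1-\lambda)\Gamma(Z)$. Direct summation gives $h(Z_c)=\lambda^{c+1}(c+1-v)$ for $c\le n_e$. Hence $h<0$ on $[1,\widehat Z)$, $h(\widehat Z)=0$, and $h\ge0$ on $[\widehat Z,Z_{n_e}]$.

\emph{The listed outcomes are attained.} For $Z_{n_e}\le Z\le Z_+$, everyone who joins does so in the unobservable mode. Their expected benefit has the sign of $S\ge0$, so $q=1$ is an equilibrium. For $Z_-\le Z<Z_{n_e}$, a deviating customer who joins under the policy that hides at $c$ takes position $c+1$. She is informed only after her position has fallen below $c$, so she earns $v-c-1$. Under that policy the unobservable mode has probability $\lambda^cp_0$. Her expected benefit under the mixture is therefore a positive multiple of $-h(Z)\le0$, and $q=0$ is an equilibrium.

\emph{They dominate all others.} The ratio $\Gamma(Z)/Z$ is monotone on $[Z_{n_e-1},Z_{n_e}]$ and strictly decreasing on $[Z_-,Z_+]$. So no listed outcome dominates another. By Proposition~\ref{prop:upper} and $S\ge0$, every equilibrium outcome with $Z\ge\widehat Z$ is equal to, or dominated by, a listed one. Suppose that $Z<\widehat Z$. If $\lambda\le1$, then \eqref{eq:leave} and Proposition~\ref{prop:upper} give $h(Z)\ge0$, a contradiction. If $\lambda>1$, then \eqref{eq:leave} gives
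\[
S\le\frac{\lambda}{\lambda-1}\Bigl(1-\frac vZ\Bigr)<\frac{\lambda}{\lambda-1}\Bigl(1-\frac v{\widehat Z}\Bigr)=\frac{\Gamma(\widehat Z)}{\widehat Z}\le\frac{\Gamma(Z_-)}{Z_-},
\]
so the outcome is dominated by the one at $Z_-$.
\end{proof}

The exponential alternation of \cite{DEL}, with positive finite rates, is never efficient. If $q>0$, its sequence $x_i$ is geometric \cite[Section 3]{DEL}, with ratio below $\lambda$ by \eqref{eq:cross}. Then $\alpha_k>0$ for every finite $k$, and the bound of Proposition~\ref{prop:upper} is strict. If $q=0$, then $p_1<\lambda p_0$. The bound is then strict for $n_e\ge2$, while $Z<Z_-$ for $n_e=1$.

\section{Monotonicity properties and equilibrium behavior}\label{sec:mono}

From now on we assume full refund, so $v=\nu$ and $n_e=s$. We ask whether a customer would renege blindly if she could. This needs proof, because the surplus at $Z_+$ is typically zero, and a flash removes well-placed as well as badly placed customers from the uninformed population.

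We use a different randomization between flash policies. For $\xi\in[0,1]$, the policy $F(k,\xi)$ flashes with probability $1-\xi$ when an arrival brings $N$ to $s+k$, and with probability $1$ at higher levels. With $q=1$, we have $J_{s+1}=\dots=J_{s+k}$ and $p_{s+k+1}=0$. By \eqref{eq:y}, only $\alpha_k$ and $\alpha_{k+1}$ can be nonzero, and they sum to $\lambda^s$. By continuity in $\xi$, these policies trace the segment between the flash points $k$ and $k+1$. Since $k^\circ=2$ and the flash point $k=1$ is $(Z_s,\Gamma_s)$, they cover the graph of $\Gamma$ for $Z\ge Z_s$. When $\lambda<1$, we add the policy that never flashes, to which the arguments below also apply.

Fix such a policy, and let all customers have infinite patience. Let $f_t(j)$ be the arrival rate of customers who, at age $t$, are uninformed and in position $j\ge1$. Let $V(j,n)$ be the expected future benefit of an uninformed customer in position $j$ when $n\ge j$ customers are present.

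\begin{prop}\label{prop:lr}
For every $t\ge0$, the support of $f_t$ is contained in that of $f_0$, and $f_t(j)/f_0(j)$ is nonincreasing in $j$ there.
\end{prop}
\begin{proof}
We have $f_0(j)=\lambda p_{j-1}$ for $j<s+k$, $f_0(s+k)=\xi\lambda p_{s+k-1}$, and $f_0(j)=0$ beyond. The ratio $p_n/p_{n-1}$ equals $\lambda$ for $n\le s$, and $\lambda-J_{s+1}/p_{n-1}$ for $s<n\le s+k$. By Proposition~\ref{prop:mix}, $p_n$ is nonincreasing from $s$ on. So this ratio is nonincreasing in $n$, and $f_0$ is log-concave on an initial interval.

Generate the future from a Poisson process of arrivals, a Poisson process $K$ of potential service completions, and one uniform variable per arrival for the flash decision. A customer in position $j\ge1$ at age $t$ started in position $j+K(t)$, and the server has been busy since. Thus
\[
\frac{f_t(j)}{f_0(j)}=E\left[\frac{f_0(j+K(t))}{f_0(j)}\,\mathbf 1\{\text{no flash in }(0,t]\text{ when starting from }j+K(t)\}\right].
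\]
For each realization, the first factor is nonincreasing in $j$ by log-concavity. So is the second, since raising $j$ shifts the whole queue-length path upward and the flash probability is nondecreasing in the level.
\end{proof}

\begin{prop}\label{prop:V}
$V(j,n)$ is nondecreasing in $n$. It is nonnegative for $j\le s$ and nonpositive for $j>s$.
\end{prop}
\begin{proof}
The signs were found in Section~\ref{sec:model}. Let $\sigma$ be the time until the customer is served or sees a flash, and let $j_\sigma=j-K(\sigma)$. Optional stopping gives $E[\sigma]=j-E[j_\sigma]$, so
\[
V(j,n)=E[(\nu-j_\sigma)^+]-E[\sigma]=\nu-j+E[(j_\sigma-\nu)^+].
\]
In the coupling above, a larger $n$ can only make $\sigma$ smaller and $j_\sigma$ larger.
\end{proof}

\begin{thm}\label{thm:full}
Under full refund, every outcome in Theorem~\ref{thm:frontier} is an equilibrium outcome of the full game, with no blind reneging. For $Z\ge Z_s$, it is attained by a policy $F(k,\xi)$ or by never flashing.
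\end{thm}
\begin{proof}
\emph{Case I: $Z\ge Z_s$.} A customer who replaces infinite patience by patience $t>0$ loses her expected continuation benefit at age $t$. By Proposition~\ref{prop:V}, $\lambda$ times this loss is at least $\sum_jf_t(j)V(j,j)$. The sign of $V(j,j)$ changes only after $j=s$, so Proposition~\ref{prop:lr} gives
\[
\sum_jf_t(j)V(j,j)\ge\frac{f_t(s)}{f_0(s)}\sum_jf_0(j)V(j,j)=\frac{f_t(s)}{f_0(s)}\,S\ge0 .
\]
The equality holds because a customer whose arrival triggers a flash earns zero. Balking is not profitable either, since $S\ge0$.

\emph{Case II: $Z<Z_s$.} Use the mixture of Theorem~\ref{thm:frontier}, and let $U(t)$ be the benefit of a deviator with patience $t$. We know that $U(\infty)\le0$. If $j_t$ is her position at age $t$, then
\[
U(t)=U(\infty)-E[\nu-j_t;\ \text{she is present and uninformed at age }t].
\]
With probability $e^{-t}$, independently of the initial state, no service is completed. She is then still uninformed, and this event contributes $e^{-t}U(\infty)$ to the expectation. Otherwise $j_t\le s$, and the contribution is nonnegative. So $U(t)\le(1-e^{-t})U(\infty)\le0$.
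\end{proof}

\section{Effects of dynamic control: Two comparisons}\label{sec:effects}

We keep the assumption of full refund, and write $(\mu_o,S_o)$ for the outcome of the observable queue.

\subsection{Comparison with arbitrary mechanisms}

By a \emph{mechanism} we mean any stationary, non-anticipating way of running the queue with a non-idling server, whose outcome $(\bar\mu,\bar S)$ satisfies $\bar S=\nu\bar\mu-E[N]\ge0$. Admissions, removals, service order and information are unrestricted. This includes the mechanisms of \cite{CT} for the M/M/1 queue, and every equilibrium of our full game.

\begin{thm}\label{thm:twothirds}
Assume full refund. If a mechanism has outcome $(\bar\mu,\bar S)$ with $\bar\mu\ge\mu_o$, then some policy $F(k,\xi)$ has an equilibrium of the full game, with no blind reneging, in which
\[
\mu_e-\mu_o=\tfrac23(\bar\mu-\mu_o)\qquad\text{and}\qquad S\ge\bar S .
\]
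For equilibria without blind reneging, no constant larger than $2/3$ is valid for all $\lambda$ and $\nu$, even if the condition on $S$ is dropped.
\end{thm}
\begin{proof}
Let $\mathcal K$ be the set of pairs $(1-1/Z,S)$ with $Z\ge Z_s$ and $S\le\Gamma(Z)/Z$, where $S$ may be negative. It is convex, because $(1-\mu_e)\Gamma(1/(1-\mu_e))$ is concave in $\mu_e$. It is closed when $\lambda<1$.

Every mechanism has $p_n/p_0\le\lambda^n$. Filling the lowest levels first shows that its outcome lies on or below the polygon through the outcomes of the queues capped at $s+m$, $m\ge0$, together with their limit if $\lambda<1$. By Theorem~\ref{thm:full}, it suffices to show that the affine map
\[
\Phi(\mu_e,S)=\bigl(\mu_o+\tfrac23(\mu_e-\mu_o),\,S\bigr)
\]
sends each of these capped outcomes into $\mathcal K$. This is clear for $m=0$.

Consider a distribution proportional to $\lambda^n$ at levels $n\le s$ and to $\lambda^sw_i$ at levels $s+i$, $i\ge1$. Put
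\[
M=\sum_iw_i,\qquad \omega=\frac1M\sum_i(i-1)w_i,\qquad \gamma=\frac{\lambda^sM}{Z_s+\lambda^sM},\qquad \beta=S_o+s+1-\nu .
\]
Its outcome is
\[
\mu_e=\mu_o+\gamma(1-\mu_o),\qquad S=S_o-\gamma(\beta+\omega).
\]
Since $S_o\ge(\nu-s)\mu_o$, we have $\beta\ge\mu_o\ge\lambda/(1+\lambda)$. For the cap $s+m$, we have $M=\lambda[m]$ and $\omega=T_m$.

Suppose that a flash policy has parameters $M',\omega',\gamma'$ with $\gamma'\ge\frac23\gamma$ and $\beta+\omega'\le\frac32(\beta+\omega)$. Then the segment from $(\mu_o,S_o)$ to its outcome lies in $\mathcal K$, and passes through or above the image of the capped outcome under $\Phi$. The condition on $\gamma'$ reads $M'\ge2M/(3+\lambda^sM/Z_s)$. Moreover, $\lambda^sM/Z_s\ge(1-1/\lambda)M=\lambda^m-1$. So it is enough to achieve
\begin{equation}\label{eq:target}
M'\ge\frac{2\lambda[m]}{2+\lambda^m},\qquad \omega'\le\frac32T_m+\frac\beta2 .
\end{equation}
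For $m\ge2$, flashing at $s+2m$ does this, by Proposition~\ref{prop:app}.

For $m=1$, note that $T_2\le2\lambda/(2+\lambda)\le T_3$, and choose $F(2,\xi)$ with $M'=2\lambda/(2+\lambda)$. Its weights satisfy $w_1+w_2=M'$ and, by \eqref{eq:y}, $w_1-w_2=\lambda(1-w_1)$. Solving gives $\omega'=w_2/M'=\lambda/(4+2\lambda)\le\beta/2$. This proves the first assertion.

For sharpness, take $\nu=1+f$ with $1/2<f<1$, and let $\lambda\to\infty$. The observable queue has $p_0\sim1/\lambda$. The admission rule with $p_1/p_0=\lambda$, $p_2/p_0=\lambda f/(1-f)$ and $p_3=0$ has zero surplus and $p_0\sim(1-f)/\lambda$. On the other hand, $\Gamma_1=\lambda f$, $(T_2,A_2)\to(1,1-f)$ and $(T_3,A_3)\to(2,3-2f)$. Interpolating gives $1/Z_+\sim(2-f)/(3\lambda)$. By Theorem~\ref{thm:frontier}, the best ratio of throughput gains tends to $(1+f)/(3f)$, which approaches $2/3$ as $f\uparrow1$.
\end{proof}

As an example, let $\lambda=1$ and $\nu=4$. The unobservable and observable queues have throughputs $3/4$ and $4/5$. The best flash policy randomizes between levels $10$ and $11$ and reaches $85/98\approx0.867$. No mechanism exceeds $7/8=0.875$.

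\subsection{Blind reneging at critical load}

The administrator might also try to induce blind reneging. At $\lambda=1$, a common patience of about $2\nu$ would act much like the optimal cap. The next theorem shows that equilibrium prevents any such gain, to first order. The reason is that customers who leave voluntarily must still expect a long wait, so their departures cannot be concentrated at the top of the queue's range.

\begin{thm}\label{thm:heavy}
Assume full refund and $\lambda=1$. Consider any sequence of policies and equilibria of the full game with $\nu\to\infty$. Then $Z/\nu$ is bounded, and along any subsequence on which $Z/\nu\to1+z$,
\[
0\le z\le\frac{\sqrt3}2,\qquad \limsup\frac S\nu\le\frac{3-4z^2}{6(1+z)} .
\]
For each such $z$, equilibria of flash policies attain this bound in the limit. In particular, the infimum of the idle probability over all policies and equilibria is $(4-2\sqrt3+o(1))/\nu$.
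\end{thm}
\begin{proof}
At $\lambda=1$ we have $T_k=(k-1)/2$, $A_k=k^2/6+O(k)$ and $\Gamma_s=\nu^2/2+O(\nu)$. So $\Gamma((1+z)\nu)=(1/2-2z^2/3)\nu^2+O(\nu)$ for $z\ge0$, and attainment follows from Theorem~\ref{thm:full}.

For the converse, \eqref{eq:leave} gives $Z\ge\nu$, while $E[N]\le\nu$ and $p_n\le p_0$ give $Z\le4\nu+2$. Also,
\begin{equation}\label{eq:budget}
SZ\le\nu^2/2-Z\,E[(N-\nu)^+].
\end{equation}
This settles $z=0$, so let $z>0$.

Call every unserved customer a \emph{loss}. Her \emph{level} is the number in the system, including herself, when she leaves. Simultaneous departures are processed one at a time. If $\ell_n$ is the rate of losses at level $n$, level crossing gives $\ell_n=p_{n-1}-p_n$. The total loss rate is therefore $p_0\le1/\nu$. Put
\[
b=\min(2z,\sqrt3),\qquad \psi(y)=\Bigl(y-\frac{2b}3\Bigr)^2-\frac{b^2}9,\qquad \Psi(x)=\psi(x-1)\mathbf 1\{x>1\}.
\]
We shall prove that
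\begin{equation}\label{eq:key}
\sum_n\ell_n\Psi(n/\nu)\ge-o(1/\nu).
\end{equation}
Summation by parts turns \eqref{eq:key} into
\[
\frac{2E[(N-\nu)^+]}{\nu^2}-\frac{4b}{3\nu}\Pr[N>s]+\frac{b^2}3p_s\ge-o(1/\nu).
\]
Now $Zp_s\le1$ and $Z\Pr[N>s]\ge Z-s-1$. With \eqref{eq:budget}, this yields
\[
SZ/\nu^2\le\tfrac12-\tfrac23bz+\tfrac16b^2+o(1).
\]
For $z>\sqrt3/2$ the right side is eventually negative, which is impossible. Otherwise $b=2z$, and we obtain the stated bound. We prove \eqref{eq:key} in four steps.

\emph{Step 1: Informed losses.} Their rates are nonincreasing in $n>s$. For $u>0$, the average of $\psi$ over $(0,2u)$ is $(2u-b)^2/3\ge0$. Since $\psi'$ is bounded below on $[0,\infty)$, the average of $\Psi(n/\nu)$ over any block $s<n\le s+k$ is at least $-O(1/\nu)$, uniformly in $k$. So informed losses contribute at least $-O(1/\nu^2)$.

\emph{Step 2: Few customers have patience below $b\nu$.} Let $P_t$ and $E_t$ refer to a typical arrival whose patience is $t<\infty$. Let $B_t$ be the event that she leaves uninformed at age $t$, and let $j$ and $n\ge j$ be her position and level then. Such losses have total rate $\int P_t(B_t)\,G(dt)\le p_0$. They contribute $\int E_t[\Psi(n/\nu);B_t]\,G(dt)$ to \eqref{eq:key}. By staying she could secure at least $\nu-j$ in expectation, so equilibrium requires
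\begin{equation}\label{eq:ic}
E_t[j/\nu-1;B_t]\ge0\qquad\text{for $G$-almost every }t\in(0,\infty).
\end{equation}

Let $\delta=\nu^{-1/4}$. Call her first $t$ time units \emph{regular} if two conditions hold up to her decision at age $t$. First, the counts of arrivals and of potential service completions stay within $\delta\nu$ of the elapsed time. Second, at most $\delta\nu$ other customers are lost.

For a typical arrival, the first $b\nu$ time units are regular with probability $1-\varepsilon$, where $\varepsilon\to0$. For the two counts, this follows from Kolmogorov's inequality. For the losses, let $Q$ be the event that the stationary system has more than $\delta\nu$ of them in $[0,b\nu+1]$. Their mean number is $O(1)$, so $\Pr[Q]\to0$. If $\Lambda$ counts the arrivals in $[0,1]$, the failure probability for a typical arrival is at most $E[\Lambda\mathbf 1_Q]\le\sqrt{2\Pr[Q]}$.

Until her decision at age $t$, the system evolves identically for all her patiences of at least $t$. So for $t\le b\nu$, regularity fails under $P_t$ with probability at most $\varepsilon/G([t,\infty])$.

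Let $\nu X$ be the number of customers she finds, which has law $(p_n)$. Put $\tau=t/\nu$ and $\tau_1=\max(1,\tau)$. On the regular event,
\begin{equation}\label{eq:snap}
\begin{gathered}
B_t\ \text{ implies }\ |n/\nu-X|\le4\delta\ \text{ and }\ |j/\nu-(X-\tau)|\le4\delta,\\
X>\tau_1+4\delta\ \text{ implies }\ B_t .
\end{gathered}
\end{equation}
The first line follows by counting arrivals and departures. For the second, she arrives above level $s$, hence in the unobservable mode. She cannot be served by age $t$, and a disclosure would cause more than $\delta\nu$ losses.

Since $\max(1,b)<1+z$ and $p_n\le p_0$, there is a fixed $\eta>0$ with $\Pr[X>\max(1,b)+4\delta]\ge2\eta$ for large $\nu$. Hence $P_t(B_t)\ge\eta$ whenever $t\le b\nu$ and $G([t,\infty])\ge1/2$. Integrating gives $p_0\ge\eta\min\{G([0,b\nu]),1/2\}$, and so
\begin{equation}\label{eq:few}
G([0,b\nu])=O(1/\nu).
\end{equation}
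In particular, regularity has $P_t$-probability $1-o(1)$, uniformly in $t\le b\nu$.

\emph{Step 3: Patience $t\le b\nu$.} Put $c=0$ if $\tau\le1$, and $c=2/3$ if $\tau>1$. By \eqref{eq:ic}, replacing $\Psi(n/\nu)$ by $\Psi(n/\nu)-c(j/\nu-1)$ cannot increase the expectation on $B_t$. Since $j\le n$ and $b\le\sqrt3$, the new integrand is bounded below, and it is nonnegative for $n\ge4\nu$. On the regular event it contributes nothing if $X<\tau_1-4\delta$. The event $|X-\tau_1|\le4\delta$ has probability $O(\delta)$. Thus \eqref{eq:snap} gives, uniformly in $t$,
\[
E_t[\Psi(n/\nu);B_t]\ge E[\chi(X);\ \tau_1<X\le5]-o(1),\qquad \chi(x)=\psi(x-1)-c(x-\tau-1).
\]
The average of $\chi$ over $(\tau_1,\tau_1+2u)$ is nonnegative for every $u>0$. For $\tau\le1$ this was shown in Step 1. For $\tau>1$, since $b^2\le3$, the average is
\[
\Bigl(\tau-1+u-\frac{2b}3\Bigr)^2+\frac{u^2}3-\frac{b^2}9-\frac23(u-1)\ \ge\ \frac{(u-1)^2}3\ \ge\ 0 .
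\]
As $p_n$ is nonincreasing, Abel summation gives $E[\chi(X);\tau_1<X\le5]\ge-O(p_0)$. By \eqref{eq:few}, these patiences contribute at least $-o(1/\nu)$.

\emph{Step 4: Patience $t>b\nu$.} On $B_t$, everyone who arrived in the last $b\nu$ time units with patience above $b\nu$ is still behind her. The number of such arrivals is Poisson, with mean $b\nu-O(1)$ by \eqref{eq:few}. By a Chernoff bound, $n\ge j+(b-\delta)\nu$ on $B_t$, except on an event of probability $o(1/\nu)$, uniformly in $t$.

The tangent to $\psi$ at $b$ gives $\Psi(x)\ge\frac{2b}3(x-1-b)$ for all $x\ge0$. So $\Psi(n/\nu)-\frac{2b}3(j/\nu-1)$ is at least $-2b\delta/3$ outside the exceptional event, and it is always bounded below. By \eqref{eq:ic},
\[
E_t[\Psi(n/\nu);B_t]\ge-O(\delta)P_t(B_t)-o(1/\nu).
\]
Integration against $G$ gives at least $-O(\delta)p_0-o(1/\nu)=-o(1/\nu)$. Steps 1, 3 and 4 together prove \eqref{eq:key}.
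\end{proof}

Table~\ref{tab} compares the information structures. The last row comes from the cap at about $2\nu$, which exhausts the surplus. For the exponential alternation, the geometric tail gives $E[(N-\nu)^+]\ge\Pr[N>s]^2/p_0$. Then \eqref{eq:budget} and $S\ge0$ imply $Z\le(1+1/\sqrt2)\nu+1$.

\begin{table}[htb]
\centering
\begin{tabular}{ll}
\toprule
Information structure & Least value of $\nu p_0$ as $\nu\to\infty$\\
\midrule
Observable or unobservable \cite{Na,EH} & $1$\\
Exponential alternation \cite{DEL}, any rates & at least $2-\sqrt2\approx0.586$\\
Dynamic alternation, any policy and equilibrium & $4-2\sqrt3\approx0.536$\\
Any mechanism, attained by \cite{CT} & $1/2$\\
\bottomrule
\end{tabular}
\caption{Idle probability at $\lambda=1$ under full refund.}\label{tab}
\end{table}

\section{Summary and conclusions}\label{sec:end}

For customers who renege only when informed, the dynamic control problem raised in \cite{DEL} has a threshold solution along the whole efficient frontier. To favor customer surplus, the administrator shows the queue while it is short. To favor throughput, the administrator hides it and reveals it when it is long. Beyond the reneging threshold, this disclosure lasts only an instant. Under full refund these outcomes withstand blind deviations and secure two thirds of the gain of any mechanism. At critical load they are also asymptotically optimal over all symmetric equilibria.

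Three questions remain open. The first is the exact optimum, for fixed $\nu$, over equilibria with blind reneging. The second is the full game with a partial refund, which Theorem~\ref{thm:full} does not cover. The third is the case in which arriving customers can see the time of the last disclosure, so that their beliefs are no longer the stationary ones.

\begin{thebibliography}{99}
\bibitem{AIM} J. Anunrojwong, K. Iyer and V. Manshadi. Information design for congested social services: Optimal need-based persuasion. \emph{Management Science} 69 (2023). arXiv:2005.07253.
\bibitem{BEV} A. Burnetas, A. Economou and G. Vasiliadis. Strategic customer behavior in a queueing system with delayed observations. \emph{Queueing Systems} 86 (2017), 389--418.
\bibitem{CT} Y.-K. Che and O. Tercieux. Optimal queue design. arXiv:2307.07746.
\bibitem{DEL} Y. Dimitrakopoulos, A. Economou and S. Leonardos. Strategic customer behavior in a queueing system with alternating information structure. arXiv:1906.05628.
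\bibitem{EH} N. M. Edelson and D. K. Hildebrand. Congestion tolls for Poisson queuing processes. \emph{Econometrica} 43 (1975), 81--92.
\bibitem{HT} J. Hirsch and E. Tang. Cued to queue: Information in waiting-line auctions. arXiv:2502.19553.
\bibitem{HLW} M. Hu, Y. Li and J. Wang. Efficient ignorance: Information heterogeneity in a queue. \emph{Management Science} 64 (2018).
\bibitem{KK} B. Kim and J. Kim. Optimal information disclosure policies in a strategic queueing model. \emph{Operations Research Letters} 45 (2017).
\bibitem{LI} D. Lingenbrink and K. Iyer. Optimal signaling mechanisms in unobservable queues. \emph{Operations Research} 67 (2019).
\bibitem{Na} P. Naor. The regulation of queue size by levying tolls. \emph{Econometrica} 37 (1969), 15--24.
\end{thebibliography}

\appendix
\section{Two inequalities for truncated geometric distributions}\label{app}

Flashing at $s+2m$ has weights $w_i=\Pr[Y_{2m}\ge i]$, so $M'=T_{2m}$. The following proposition gives \eqref{eq:target}.

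\begin{prop}\label{prop:app}
For $\lambda>0$ and $m\ge2$,
\[
T_{2m}\ge\frac{2\lambda[m]}{2+\lambda^m},\qquad \omega'=\frac1{T_{2m}}\sum_{i\ge1}(i-1)\Pr[Y_{2m}\ge i]\le\frac32T_m .
\]
\end{prop}
\begin{proof}
\emph{First inequality.} By continuity we may assume $\lambda\ne1$. Put $W=\lambda^m$ and $M=\lambda[m]$. Then $T_{2m}=M/(1-W)-2mW^2/(1-W^2)$, so
\[
T_{2m}-\frac{2M}{2+W}=\frac{W\,\bigl\{3M(1+W)-2mW(2+W)\bigr\}}{(1-W^2)(2+W)} .
\]
If $\lambda<1$, the arithmetic-geometric mean inequality gives $M\ge m\lambda^{(m+1)/2}\ge mW^{3/4}$. Also,
\[
2W^{1/4}(2+W)\le\tfrac12(3+W)(2+W)\le3(1+W).
\]
So the expression in braces is nonnegative. If $\lambda>1$, put $w=\sqrt W\ge\lambda$. Pairing $\lambda^i$ with $\lambda^{m+1-i}$ gives $M\le m(w^2+w)/2$. The expression in braces is then at most $-\frac12mw(w-1)(w^2-2w+3)\le0$, and the denominator is negative.

\emph{Second inequality.} Put $n=m-1$, $T=T_m$, $\sigma^2=\operatorname{Var}(Y_m)$ and $\pi=\lambda^n/[m]$. Give weight $\lambda^{l+l'}$ to each pair of nonnegative integers with $l+l'\le2n$. The marginal weight of $l$ is proportional to $\Pr[Y_{2m}\ge l+1]$, so the mean of $l+l'$ is $2\omega'$.

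Split this triangle into the square $\{0,\dots,n\}^2$ and the two corners $l\ge m$ and $l'\ge m$. The square has weight $[m]^2$, and on it $l+l'$ has mean $2T$. Each corner has weight $\lambda^m\sum_{i=1}^ni\lambda^{i-1}=\pi T[m]^2$. On a corner, $l+l'$ has mean $m+E[Y_m(Y_m-1)]/T=n+T+\sigma^2/T$. Hence $2\omega'\le3T$ is equivalent to
\begin{equation}\label{eq:last}
2\pi\bigl(n-2T+\sigma^2/T\bigr)\le1 .
\end{equation}

A variable $Y$ with nonincreasing probabilities on $\{0,\dots,n\}$ satisfies $E[Y^2]\le\frac{2n+1}3E[Y]$, because its size-biased law is stochastically below that of the uniform distribution.

If $\lambda\le1$, apply this to $Y_m$, and note that $T\ge\pi n(n+1)/2$. The left side of \eqref{eq:last} is either nonpositive or at most
\[
\frac{4T}{n(n+1)}\Bigl(\frac{5n+1}3-3T\Bigr)\le\frac{(5n+1)^2}{27n(n+1)}\le1 .
\]

If $\lambda\ge1$, apply it to $n-Y_m$, whose mean is $\bar T=n-T\le T$. This gives $\sigma^2\le\bar T(2T-\bar T+1)/3$, and so
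\[
n-2T+\frac{\sigma^2}T\le\bar T-T+\frac{2T-\bar T+1}3\le\frac{\bar T+1}3 .
\]
Finally, $\Pr[n-Y_m\ge i]\le\lambda^{-i}$ gives $1+\bar T\le\sum_{i=0}^n\lambda^{-i}=1/\pi$. The left side of \eqref{eq:last} is therefore at most $2/3$.
\end{proof}

\end{document}
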